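# The Assumption-Free Out-of-Sample Bound for Random Feature Mapping Holds Exactly for Operator Lipschitz Filters

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang (2019) showed that kernel ridge regression with $s$ bounded random features predicts within mean squared distance $O(\|f\|_{\mathcal H}^2/s)$ of the exact predictor $f$, whatever the data. We determine how far this bound extends when the ridge is replaced by a general spectral filter. It holds if and only if the filter is operator Lipschitz. Matching upper and lower bounds identify the optimal constant as the square of a Schur multiplier norm, and ridge regression is its only minimizer. Gradient descent obeys the bound, Nesterov's flow obeys it exactly when its damping parameter is at least two, and flooring the eigenvalues violates it. A filter that differs from the ridge by a bounded Lipschitz function loses at most a squared logarithm, and we construct filters arbitrarily close to the ridge that lose this much.

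## 1 Introduction

A kernel method learns a function $f$ from pairs $(x_1,y_1),\dots,(x_n,y_n)$ by working with an $n\times n$ kernel matrix $K$. Random feature mapping (RFM), due to Rahimi and Recht (2007), substitutes a Monte Carlo estimate $\tilde K$ of rank at most $s$. This produces a cheaper predictor $\tilde f$, and one wants to know how much the predictions change.

Wang (2019) gave an answer for kernel ridge regression (KRR) that asks nothing of the data. If the features are unbiased and bounded by $\sqrt b$, and the regularization parameter $\lambda$ is at least about $b/\sqrt n$, then

$$
\mathbb E\big(\tilde f(x')-f(x')\big)^2\le \frac{4b}{s}\,\|f\|_{\mathcal H}^2 . \tag{1}
$$

Here $x'$ is a test sample and $\mathcal H$ is the reproducing kernel Hilbert space. The proof rests on the resolvent identity, which is special to ridge regression.

Many other methods, including early stopping, regularize by modifying the eigenvalues of $K$. We ask which of them satisfy (1), and with what constant.

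Section 2 fixes notation, and Section 3 states the theorems. Sections 4 and 5 prove the upper and lower bounds. Section 6 applies them to specific algorithms.

### 1.1 RFM and spectral filters

KRR inverts $K+n\lambda I$. A spectral method inverts $n\lambda\, r(K/(n\lambda))$ for a function $r$, which we call its filter. Its RFM version does the same with $\tilde K$. Ridge regression has $r(t)=1+t$, gradient flow has $r(t)=t/(1-e^{-t})$, and flooring the eigenvalues at $n\lambda$ gives $r(t)=\max\{1,t\}$. These three filters agree within a factor of two, yet only the first two satisfy a bound like (1).

### 1.2 Related work

Cortes et al. (2010) and Sutherland and Schneider (2015) bounded the change in KRR predictions by the error in the kernel matrix. Rudi and Rosasco (2017) and Lanthaler and Nelsen (2023) bounded the risk of ridge regression with RFM. Jacot et al. (2020) and Defilippis et al. (2024) described it precisely for Gaussian or concentrated features. All of this concerns the ridge filter.

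Bauer et al. (2007) developed the learning theory of general filters. Risk bounds with RFM were proved by Carratino et al. (2018) for stochastic gradient descent and by Nguyen and Mücke (2026) for general filters. They assume a source condition on the target, and they bound the distance to that target rather than to the exact predictor.

Without such assumptions, the standard tool is that Lipschitz functions are also Lipschitz in the Frobenius norm. On the training set this gives a gap of order $b^2\|y\|^2/(n\lambda^2s)$. That exceeds the right side of (1) by a factor of order at least $b/\lambda$.

Our tools come from operator theory. The upper bound combines Wang's variance lemma with double operator integrals (Birman and Solomyak, 2003). The lower bound was suggested by the connection between orthogonal series and Schur multipliers (Kwapień and Pełczyński, 1970; Bennett, 1977).

Testing a matrix of divided differences by its trace norm goes back to Peller (1985). Aleksandrov and Peller (2011) constructed a Lipschitz function that amplifies operator perturbations of size $\delta$ by $\sqrt{\log(1/\delta)}$. We need a full logarithm on polynomially separated points. We know of no source for this and prove it in Lemma 9.

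### 1.3 Our main results and contributions

**Upper bound.** We attach a number $\Gamma(r)\in[1,\infty]$ to each filter. If it is finite, a bound of the form (1) holds. The constant is $\Gamma(r)^2$ on the training set, and asymptotically the same out of sample.

**Lower bounds.** No constant below $\Gamma(r)^2$ is valid, for any filter. In addition, there is an increasing Lipschitz filter, equal to $1+t$ outside $[1,3]$, whose worst-case gap has exact order

$$
\frac bs\,\|f\|_{\mathcal H}^2\cdot\log^2 \min\Big\{\frac{s\lambda}{b},\frac b\lambda\Big\}.
$$

For $\lambda\approx b/\sqrt n$ and $s=n^{3/4}$, the extra factor has order $\log^2 n$.

**Contributions.** First, we characterize the filters for which Wang's bound holds and find the optimal constant for each. Second, for filters that differ from the ridge by a bounded Lipschitz function, we reduce the loss from $b/\lambda$ to a squared logarithm and show that this is tight. For the ridge filter itself, our upper bound only tightens Wang's argument, and we do not count it as a contribution.

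## 2 Notation and Preliminaries

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, $\|\cdot\|_*$ for the trace norm, and $\circ$ for the entrywise product. The letter $C$ denotes absolute constants, and $C_r$ denotes constants depending only on $r$.

### 2.1 Random feature mapping

We make Wang's assumption throughout.

**Assumption 1.** The variables $v_1,\dots,v_s$ are i.i.d., $\kappa(x,x')=\mathbb E_v[\psi(x;v)\psi(x';v)]$, and $\psi^2\le b$.

Let $\boldsymbol\psi(x)=s^{-1/2}(\psi(x;v_p))_{p\le s}$, and let $\Psi$ have rows $\boldsymbol\psi(x_i)^T$. Put

$$
K=[\kappa(x_i,x_j)],\quad \tilde K=\Psi\Psi^T,\quad k_x=(\kappa(x_i,x))_i,\quad \tilde k_x=\Psi\boldsymbol\psi(x).
$$

The inputs $x_1,\dots,x_n,x'$ are i.i.d. The targets $y\in\mathbb R^n$ are arbitrary, and the features are independent of the data. Two parameters recur:

$$
\tau=\frac b{s\lambda},\qquad m=\min\Big\{\frac{s\lambda}b,\frac b\lambda\Big\}.
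$$

Fix $\epsilon,\delta\in(0,1]$ and set $\nu=C_0\,b\log(2n/\delta)/(\epsilon^2n)$. Let $\mathcal E$ be the event that every function $F=w^T\boldsymbol\psi+h$, with $w\in\mathbb R^s$ and $h\in\mathcal H$, satisfies

$$
\mathbb E_{x'}F(x')^2\le\frac{1+\epsilon}n\sum_iF(x_i)^2+\nu\big(\|w\|^2+\|h\|_{\mathcal H}^2\big). \tag{2}
$$

We use a standard consequence of the operator Bernstein inequality (Rudi and Rosasco, 2017, Proposition 6). For a suitable absolute $C_0$, i.i.d. vectors $z_i$ in a separable Hilbert space with $\|z_i\|^2\le2b$ satisfy

$$
\mathbb E\,zz^T\preceq\tfrac{1+\epsilon}n\textstyle\sum_i z_iz_i^T+\nu I
$$

with probability at least $1-\delta$. Taking $z=(\boldsymbol\psi(x),\kappa(x,\cdot))$ gives $\mathbb P(\mathcal E)\ge1-\delta$.

### 2.2 Spectral regression

A **filter** is a locally Lipschitz function $r$ on $[0,\infty)$ that is given by a convergent power series near $0$ and satisfies

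$$
c_1(1+t)\le r(t)\le c_2(1+t)
$$

for some $c_1,c_2>0$. Put $\phi(t)=t/r(t)$ and

$$
B=\frac K{n\lambda},\qquad A=\frac{\tilde K}{n\lambda},\qquad \alpha=\frac{r(B)^{-1}y}{n\lambda},\qquad\tilde\alpha=\frac{r(A)^{-1}y}{n\lambda}.
$$

The two predictors are $f(x)=k_x^T\alpha$ and $\tilde f(x)=\tilde k_x^T\tilde\alpha$. Their fitted values are $\phi(B)y$ and $\phi(A)y$. Since $\|f\|_{\mathcal H}^2=\alpha^TK\alpha$,

$$
\frac bs\|f\|_{\mathcal H}^2=n\lambda^2\,\tau\,\alpha^TB\alpha. \tag{3}
$$

Given the training data, let $\mathrm{MSE}$ be the expectation of $(\tilde f(x')-f(x'))^2$ over $x'$ and the features. Let $\mathrm{MSE}_{\mathcal E}$ be the same expectation with the indicator of $\mathcal E$ inserted. Wang's proof also works on an event of this kind, and we keep the indicator visible. Let $\mathrm{MSE}_{\rm in}$ be the expectation when $x'$ is uniform on the training inputs, as in Wang's lower bound.

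### 2.3 Schur multipliers

The multiplier norm of a matrix is $\|Z\|_{\rm m}=\max_{\|U\|\le1}\|Z\circ U\|$. It is submultiplicative under $\circ$, and $\|[p_iq_j]\|_{\rm m}=\max|p_i|\max|q_j|$. For an $N\times N$ matrix,

$$
\|Z\|_*=\max_{\|U\|\le1}\mathbf 1^T(Z\circ U)\mathbf 1\le N\|Z\|_{\rm m}. \tag{4}
$$

Let $F(t,u)$ be continuous for $t\ne u$ in $[0,\infty)$. For a finite set $T$, let $\|F\|_{{\rm m},T}$ be the supremum of $\|[F(t,u)]_{t\in S,u\in T}\|_{\rm m}$ over finite sets $S$ disjoint from $T$. Put $\|F\|_{\rm m}=\sup_T\|F\|_{{\rm m},T}$.

The divided difference of a function $g$ is $g^{[1]}(t,u)=(g(t)-g(u))/(t-u)$, which we set to $0$ when $t=u$. If $P_t$ and $Q_u$ are the spectral projections of $A$ and $B$, then $P_t(A-B)Q_u=(t-u)P_tQ_u$. Hence

$$
g(A)-g(B)=\sum_{t\ne u}g^{[1]}(t,u)\,P_t(A-B)Q_u. \tag{5}
$$

We use four published facts.

**(F1)** (Grothendieck; see Pisier, 2001, Chapter 5.) One can write $Z_{ij}=\langle p_i,q_j\rangle$ with $\|p_i\|\le\|Z\|_{\rm m}$ and $\|q_j\|\le1$.

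**(F2)** (See Aleksandrov and Peller, 2016.) For continuous $g$, the number $\|g\|_{\rm OL}:=\|g^{[1]}\|_{\rm m}$ is the best constant in $\|g(X)-g(Y)\|\le\|g\|_{\rm OL}\|X-Y\|$ over positive semidefinite matrices of all sizes. If it is finite, $g$ is called **operator Lipschitz**.

**(F3)** (See Aleksandrov and Peller, 2016.) A bounded function on $\mathbb R$ with Fourier support in $[-\sigma,\sigma]$ has $\|g\|_{\rm OL}\le\sigma\|g\|_\infty$.

**(F4)** (Aleksandrov and Peller, 2011; it also follows from Caspers et al., 2014.) A Lipschitz function satisfies $\|g^{[1]}\|_{{\rm m},T}\le C\,\mathrm{Lip}(g)\log(2+|T|)$.

## 3 Main results

For a filter $r$, define

$$
M_r(t,u)=r(u)\,\phi^{[1]}(t,u)=1-\phi(t)\,r^{[1]}(t,u)\quad(t\neq u),\qquad \Gamma(r)=\|M_r\|_{\rm m}. \tag{6}
$$

For ridge regression, $M_r(t,u)=1/(1+t)$ and $\Gamma(r)=1$.

### 3.1 Upper bound

**Theorem 1.** Let $r$ be a filter. The following hold for all training data.

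(a) For all $s$ and $\lambda$,
$$\mathrm{MSE}_{\rm in}\le\Gamma(r)^2\,\frac bs\|f\|_{\mathcal H}^2 .$$

(b) If $\Lambda=\|r\|_{\rm OL}/c_1$ is finite and $\lambda\ge\nu$, then
$$
\mathrm{MSE}_{\mathcal E}\le\min\Big\{(1+\sqrt2\Lambda)^2,\ (1+\epsilon)\Gamma(r)^2+\frac{3\nu s}b+\frac{2\nu\Lambda^2}\lambda\Big\}\,\frac bs\|f\|_{\mathcal H}^2 .
$$

(c) If $r(t)-t$ is bounded and Lipschitz and $\lambda\ge\nu$, then
$$\mathrm{MSE}_{\mathcal E}\le C_r\log^2(2+m)\,\frac bs\|f\|_{\mathcal H}^2 .$$

### 3.2 Lower bounds

**Theorem 2.** Let $r$ be a filter and $0<\gamma<\Gamma(r)$. There is $m_0=m_0(r,\gamma,\epsilon)$ with the following property. Whenever $\min\{m,n\}\ge m_0$, there are a feature map satisfying Assumption 1, an input distribution, and a fixed linear target such that, with probability at least $1-n^{-1/2}$ over the training sample,

$$
\min\{\mathrm{MSE},\mathrm{MSE}_{\rm in}\}\ge\gamma^2\,\frac bs\|f\|_{\mathcal H}^2>0 .
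$$

For these samples $\mathcal E$ holds for every draw of the features, so $\mathrm{MSE}_{\mathcal E}=\mathrm{MSE}$.

**Theorem 3.** There is an absolute $c_0>0$ such that the following holds for each $\vartheta\in(0,1/2]$. Some filter equals $1+t$ outside $[1,3]$, has all slopes in $[1-\vartheta,1+\vartheta]$, and satisfies the conclusion of Theorem 2 with

$$
\gamma=c_0\,\vartheta\log m\qquad\text{whenever } n\ge m\ge m_0(\vartheta,\epsilon).
$$

Thus Theorem 1(c) is tight.

**Corollary 4.** For a filter $r$, the following are equivalent.

1. Some constant $C_r$ gives $\mathrm{MSE}_{\mathcal E}\le C_r\frac bs\|f\|_{\mathcal H}^2$ for all feature maps, all data, all $s$, and all $\lambda\ge\nu$.
2. $\Gamma(r)<\infty$.
3. $r$ is operator Lipschitz.

Moreover $\Gamma(r)\ge1$, with equality only for affine $r$. An affine filter is ridge regression, up to rescaling $\lambda$ and the output.

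**Remark.** Let $r$ be operator Lipschitz, fix $\epsilon$ and $\delta$, and let $m\to\infty$ and $s\log n/n\to0$. By Theorems 1(b) and 2, the optimal out-of-sample constant lies between $\Gamma(r)^2-o(1)$ and $(1+\epsilon)\Gamma(r)^2+o(1)$. Both lower bounds apply inside Wang's range of $\lambda$.

## 4 Analysis of Upper Bound

In this section the training data are fixed, and $\mathbb E$ is over the features.

### 4.1 Analyzing random feature mapping

**Lemma 5** (Wang, 2019). For fixed $x$ and $a\in\mathbb R^n$,

$$
\mathbb E\big((\tilde k_x-k_x)^Ta\big)^2\le\frac bs\,a^TKa,\qquad \mathbb E\|(A-B)a\|^2\le\tau\,a^TBa .
$$

*Proof.* The variable $\tilde k_x^Ta$ averages $s$ independent copies of $\psi(x;v)\sum_ia_i\psi(x_i;v)$. Each has mean $k_x^Ta$ and second moment at most $b\,a^TKa$. This proves the first bound. Summing it over $x=x_1,\dots,x_n$ proves the second. ∎

**Lemma 6.** Let $F$ be continuous off the diagonal, and let $T$ be the spectrum of $B$. For fixed $a$,

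$$
\mathbb E\Big\|\sum_{t\ne u}F(t,u)P_t(A-B)Q_u\,a\Big\|^2\le\|F\|_{{\rm m},T}^2\;\tau\,a^TBa .
$$

*Proof.* Assume that $\|F\|_{{\rm m},T}$ is finite. Take finite sets $S_1\subset S_2\subset\cdots$, disjoint from $T$, whose union is dense in $[0,\infty)$. Apply (F1) on each $S_k\times T$. After projecting onto the span of the column vectors, all vectors lie in $\mathbb R^{|T|}$. A diagonal argument and the continuity of $F$ give vectors $p(t)$ for $t\ge0$ and $q(u)$ for $u\in T$ with

$$
\|p(t)\|\le\|F\|_{{\rm m},T},\qquad\|q(u)\|\le1,\qquad F(t,u)=\langle p(t),q(u)\rangle\quad(t\ne u).
$$

These vectors do not depend on the features.

Since $P_t(A-B)Q_t=0$, the vector in the lemma equals $\sum_kp_k(A)(A-B)q_k(B)a$. We have $\sum_kp_k(A)^2\preceq\|F\|_{{\rm m},T}^2I$, so its squared norm is at most

$$
\|F\|_{{\rm m},T}^2\sum_k\|(A-B)q_k(B)a\|^2 .
$$

Each $q_k(B)a$ is deterministic. By Lemma 5, the last sum has expectation at most $\tau\,a^TB\sum_kq_k(B)^2a\le\tau\,a^TBa$. ∎

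### 4.2 Analyzing the test sample

**Lemma 7.** Suppose that $\lambda\ge\nu$ and that, for some number $\Lambda$,

$$
\mathbb E\|(r(A)-r(B))\alpha\|^2\le c_1^2\Lambda^2\,\tau\,\alpha^TB\alpha. \tag{7}
$$

Then

$$
\mathrm{MSE}_{\mathcal E}\le(1+\sqrt2\Lambda)^2\frac bs\|f\|_{\mathcal H}^2,\qquad
\mathrm{MSE}_{\mathcal E}\le(1+\epsilon)\mathrm{MSE}_{\rm in}+\nu\,(3+2\tau\Lambda^2)\|f\|_{\mathcal H}^2 .
$$

*Proof.* Put $\Delta=\tilde\alpha-\alpha=-r(A)^{-1}(r(A)-r(B))\alpha$ and $w=\Psi^T\Delta$. Then

$$
\tfrac1n\|\Psi w\|^2+\lambda\|w\|^2=n\lambda^2\,\Delta^T(A^2+A)\Delta\le\frac{n\lambda^2}{c_1^2}\|(r(A)-r(B))\alpha\|^2 .
$$

By (3) and (7),

$$
\mathbb E\big[\tfrac1n\|\Psi w\|^2+\lambda\|w\|^2\big]\le\Lambda^2\frac bs\|f\|_{\mathcal H}^2. \tag{8}
$$

Write $\tilde f(x')-f(x')=(\tilde k_{x'}-k_{x'})^T\alpha+w^T\boldsymbol\psi(x')$. Lemma 5 bounds the mean square of the first term by $\frac bs\|f\|_{\mathcal H}^2$. On $\mathcal E$, (2) and (8) bound that of the second by $2\Lambda^2\frac bs\|f\|_{\mathcal H}^2$. Minkowski's inequality gives the first claim.

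For the second claim, apply (2) to $\tilde f-f=(\Psi^T\alpha+w)^T\boldsymbol\psi-f$. We have $\mathbb E\|\Psi^T\alpha\|^2=\|f\|_{\mathcal H}^2$, and (8) gives $\mathbb E\|w\|^2\le\tau\Lambda^2\|f\|_{\mathcal H}^2$. ∎

### 4.3 Completing the proof of Theorem 1

**Part (a).** Since $y=n\lambda\,r(B)\alpha$, identity (5) gives

$$
(\phi(A)-\phi(B))y=n\lambda\sum_{t\ne u}M_r(t,u)P_t(A-B)Q_u\,\alpha .
$$

Divide the squared norm by $n$, and apply Lemma 6 and (3).

**Part (b).** Lemma 6 with $F=r^{[1]}$ gives (7). Now use Lemma 7 and part (a).

**Part (c).** By Lemma 7, it suffices to prove (7) twice, with $\Lambda=C_r\log(2+b/\lambda)$ and with $\Lambda=C_r\log(2+1/\tau)$.

*First bound.* Choose $t_0>0$ strictly inside the range where $r(t)=\sum_kr_kt^k$. The divided difference of $t^k$ is $\sum_{j<k}t^ju^{k-1-j}$. Hence

$$
r^{[1]}\text{ has multiplier norm at most }\textstyle\sum_kk|r_k|t_0^{k-1}<\infty\text{ on }[0,t_0]^2. \tag{9}
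$$

On $(t_0,\infty)\times[0,t_0/2]$,

$$
r^{[1]}(t,u)=\Big(\frac{r(t)}t-\frac{r(u)}t\Big)\sum_{k\ge0}\Big(\frac ut\Big)^k ,
$$

which has multiplier norm at most $C_r$. Since $\operatorname{tr}B\le b/\lambda$, at most $2b/(\lambda t_0)$ eigenvalues of $B$ exceed $t_0/2$. Applying (F4) to these eigenvalues gives $\|r^{[1]}\|_{{\rm m},T}\le C_r\log(2+b/\lambda)$. Lemma 6 finishes this case.

*Second bound.* Write $\alpha=\alpha_0+\alpha_1$, where $\alpha_0$ is the part of $\alpha$ in the eigenspaces of $B$ with eigenvalue at most $\tau$. Then

$$
\|B\alpha_0\|^2\le\tau\,\alpha^TB\alpha,\qquad \tau^2\|\alpha_1\|^2\le\tau\,\alpha^TB\alpha. \tag{10}
$$

Because $|r(t)-r(0)|\le C_rt$,

$$
\|(r(A)-r(B))\alpha_0\|\le C_r\big(\|A\alpha_0\|+\|B\alpha_0\|\big)\le C_r\big(\|(A-B)\alpha_0\|+2\|B\alpha_0\|\big).
$$

By Lemma 5 and (10), this has mean square at most $C_r\tau\,\alpha^TB\alpha$.

For $\alpha_1$, extend $g(t)=r(t)-t$ evenly to $\mathbb R$. Fix a real Schwartz function $\varphi$ with integral one and Fourier support in $[-1,1]$. Let $g_k$ be the convolution of $g$ with $2^k\varphi(2^k\,\cdot)$, so that $\|g-g_k\|_\infty\le C_r2^{-k}$. Applying (F3) to $g_0$ and to each $g_{j+1}-g_j$ gives $\|g_k\|_{\rm OL}\le C_r(k+1)$.

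Take $k=\lceil\log_2(2+1/\tau)\rceil$ and write $r=(t+g_k)+(g-g_k)$. By Lemma 6, the first part contributes mean square at most $C_r(k+1)^2\tau\,\alpha^TB\alpha$. The second contributes a vector of norm at most $C_r\tau\|\alpha_1\|$, which (10) controls. ∎

## 5 Analysis of Lower Bounds

Dividing $\psi$ by $\sqrt b$ and $\lambda$ by $b$ changes neither the predictions nor $b\|f\|_{\mathcal H}^2$. We therefore take $b=1$.

### 5.1 From a multiplier to a feature map

Let $t_1,\dots,t_N,u_1,\dots,u_N$ be distinct positive numbers, and put $M=[M_r(t_i,u_j)]$. The extreme points of the spectral unit ball are orthogonal matrices. Hence there are an orthogonal $U$ and a unit vector $\xi$ with

$$
\|(M\circ U)\xi\|=\|M\|_{\rm m}.
$$

We build features whose sampling error couples the eigenvalues $t_i$ and $u_j$ according to $U$. Each $t_i$ is repeated $D$ times, which makes the coupling cheap in terms of the bound on $\psi$. Put

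$$
c=\Big(1+\sqrt{\tfrac{\sum_ju_j}{D\min_it_i}}\Big)^{-1},\qquad\mu=c^{-2}D\sum_it_i,\qquad d=N(D+1),
$$

and assume $\lambda\mu\le1$.

Label the standard basis of $\mathbb R^d$ as $e_{il}$ and $e'_j$, where $i,j\le N$ and $l\le D$. Let $x$ be uniform on the input space $\{\pm1\}^d$, and let $\psi(x;v)=v^Tx$. For each pair $(i,l)$ and each sign, let

$$
v=c\Big(e_{il}\pm\sum_j\sqrt{\frac{u_j}{Dt_i}}\;U_{ij}\,e_j'\Big)\quad\text{with probability }\frac{\lambda t_i}{2c^2}.
$$

With the remaining probability $1-\lambda\mu$, let $v=0$. Generating $v$ from a uniform variable gives the feature parameter a density, as in Wang's formulation.

By Cauchy–Schwarz, $\|v\|_1\le1$, so $\psi^2\le1$. The signs and the orthogonality of $U$ give $\mathbb E\,vv^T=\lambda B_0$, where

$$
B_0e_{il}=t_ie_{il},\qquad B_0e_j'=u_je_j' .
$$

The target is $y=\theta^Tx$ with $\theta=\sum_j\xi_j\,r(u_j)u_j^{-1/2}e_j'$.

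Let $I=[\frac12\lambda_{\min}(B_0),\frac32\lambda_{\max}(B_0)]$ and $\chi(t)=t/r(t)^2$. Let $R\ge1$ bound all of the following:

- $d$, $\mu$, $\|\theta\|$, $\|B_0\|$, and $\max_{i,j}|t_i-u_j|^{-1}$;
- $|\phi^{[1]}(t,u)|$ for $t\ge0$ and $u\in I$;
- the supremum and the Lipschitz constant of $\chi$ on $I$.

Such an $R$ exists because $\phi$ is bounded and $r$ is positive and locally Lipschitz. It does not depend on $n$, $s$ or $\lambda$.

**Lemma 8.** Suppose that $\lambda\mu\le1$, $\tau\le1$, and $\eta:=Rn^{-1/4}\le\epsilon/2$. With probability at least $1-n^{-1/2}$ over the sample, $\mathcal E$ holds for every draw of the features, $\mathrm{MSE}_{\rm in}\ge(1-\eta)\mathrm{MSE}$, and

$$
\big|\lambda\|f\|_{\mathcal H}^2-1\big|\le CR^4\eta,\qquad
\sqrt{\mathrm{MSE}/\tau}\ge c\,\|M\|_{\rm m}-CR^6(\eta+\sqrt\tau).
$$

*Proof.* **Step 1: reduction to $d$ dimensions.** Let $X$ have rows $x_i^T$, and put $G=X^TX/n$. Since $\mathbb E\|G-I_d\|_F^2\le d^2/n$, we have $\|G-I_d\|_F\le\eta$ with probability at least $1-n^{-1/2}$. Fix such a sample. Then $\|G^{\pm1/2}-I_d\|_F\le\eta$.

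Every function in (2) is linear in $x$. This gives the claims about $\mathcal E$ and $\mathrm{MSE}_{\rm in}$.

Put

$$
H=\frac1{s\lambda}\sum_pv_pv_p^T-B_0,\qquad h=\|H\|_F.
$$

The columns of $XG^{-1/2}/\sqrt n$ are an orthonormal basis of the column space of $X$. In this basis, $y$ becomes $\sqrt n\,G^{1/2}\theta$, and $B$ and $A$ become

$$
B=G^{1/2}B_0G^{1/2},\qquad A=B+E,\qquad E=G^{1/2}HG^{1/2}.
$$

The spectrum of this $B$ lies in $I$, and

$$
\|B-B_0\|_F\le3R\eta,\qquad\|E\|_F\le2h,\qquad\|E-H\|_F\le3\eta h. \tag{11}
$$

Both predictors are linear, so they are determined by their fitted values. Writing $\Phi=\phi(A)-\phi(B)$, we get

$$
\mathrm{MSE}=\mathbb E\|G^{-1/2}\Phi\,G^{1/2}\theta\|^2,\qquad\lambda\|f\|_{\mathcal H}^2=\theta^TG^{1/2}\chi(B)G^{1/2}\theta .
$$

We have $\theta^T\chi(B_0)\theta=\|\xi\|^2=1$. Identity (5) gives $\|\chi(B)-\chi(B_0)\|_F\le R\|B-B_0\|_F$. Together with (11), this proves the claim about $\|f\|_{\mathcal H}$.

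**Step 2: the leading term.** Define

$$
z_{il}=\sum_j\phi^{[1]}(t_i,u_j)\,(e_{il}^THe_j')\,(\theta^Te_j').
$$

A feature of type $(i,l)$ adds $\pm c^2[(M\circ U)\xi]_i\big/\big(s\sqrt{\lambda Dt_i}\big)$ to $z_{il}$, and other features add nothing. Hence

$$
\mathbb E\|z\|^2=\sum_{i,l}s\cdot\frac{\lambda t_i}{c^2}\cdot\frac{c^4[(M\circ U)\xi]_i^2}{s^2\lambda Dt_i}=\tau c^2\|M\|_{\rm m}^2. \tag{12}
$$

**Step 3: the remainder.** Fix $e=e_{il}$, $e'=e_j'$, $t=t_i$ and $u=u_j$. For $t'\ge0$ and $u'\in I$,

$$
(t-u)\big[\phi^{[1]}(t',u')-\phi^{[1]}(t,u)\big]=\phi^{[1]}(t',u')\,(t-t'+u'-u)+\phi(t')-\phi(t)+\phi(u)-\phi(u').
$$

The bracket on the left is therefore at most $2R^2(|t'-t|+|u'-u|)$ in absolute value.

Let $(t_p',a_p)$ and $(u_q',b_q)$ be orthonormal eigenpairs of $A$ and $B$. By (5),

$$
e^T\Phi e'-\phi^{[1]}(t,u)\,e^TEe'=\sum_{p,q}\big[\phi^{[1]}(t_p',u_q')-\phi^{[1]}(t,u)\big](e^Ta_p)(a_p^TEb_q)(b_q^Te').
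$$

Cauchy–Schwarz bounds this by

$$
2R^2\|E\|_F\big(\|(A-B_0)e\|+\|(B-B_0)e'\|\big).
$$

Using (11), we obtain

$$
\big|e^T\Phi e'-\phi^{[1]}(t,u)\,e^THe'\big|\le CR^3h(h+\eta).
$$

There are at most $R^2$ such entries, and $\|\theta\|\le R$. Also $\|\Phi\|_F\le2Rh$ by (5), so removing the factors $G^{\pm1/2}$ costs at most $6R^2\eta h$. Thus the vector of $e_{il}$-coordinates of $G^{-1/2}\Phi G^{1/2}\theta$ lies within $CR^5h(h+\eta)$ of $z$.

It remains to bound the moments of $h$. The independent centered matrices $Z_p=v_pv_p^T-\lambda B_0$ satisfy $\|Z_p\|_F\le2$ and $\mathbb E\|Z_p\|_F^2\le\lambda R$. Hence $\mathbb Eh^2\le R\tau$, and

$$
\mathbb Eh^4\le\tau^4\big[3(s\lambda R)^2+4s\lambda R\big]\le7R^2\tau^2 .
$$

The remainder thus has root mean square at most $CR^6\sqrt\tau(\sqrt\tau+\eta)$. The lemma follows from (12) and the triangle inequality. ∎

### 5.2 A Cantor filter

Start with the interval $[1,2]$ at level $0$. The two children of an interval are its leftmost and rightmost closed subintervals of relative length $1/18$. Its gap is the part between them.

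Define $g$ on $[1,2]$ by integrating, from $g(1)=0$, the slope that equals $(-1)^k$ on the gap of every level-$k$ interval. The gaps have full measure, so $g$ is well defined and $1$-Lipschitz. Extend it affinely to $g(3)=0$, and by zero outside $[1,3]$.

**Lemma 9.** Let $t_i$ and $u_i$ be the left and right endpoints of the $N=2^L$ intervals of level $L$. Then $|t_i-u_j|\ge18^{-L}$, and the matrix $Z=[g^{[1]}(t_i,u_j)]$ satisfies

$$
\|Z\|_{\rm m}\ge L/4-1 .
$$

*Proof.* The separation is immediate. For $k<L$, let $J_k$ be the zero-one matrix marking the pairs $(i,j)$ whose last common ancestor has level $k$. It consists of $2^{k+1}$ square blocks of size $2^{L-k-1}$. Write

$$
Z=\operatorname{diag}(Z)+J+\sum_{k<L}W_k,\qquad J=\sum_{k<L}(-1)^kJ_k,
$$

where $W_k$ is supported on the blocks of $J_k$.

*The main term.* For an interval of level $h<L$, consider the vector equal to $1$ under its left child, $-1$ under its right child, and $0$ elsewhere. It is an eigenvector of every $J_k$. The eigenvalue is $0$ for $k<h$, is $-2^{L-h-1}$ for $k=h$, and is $2^{L-k-1}$ for $k>h$. Its eigenvalue for $J$ therefore has absolute value

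$$
2^{L-h-1}\Big|-1+\sum_{j=1}^{L-h-1}(-\tfrac12)^j\Big|\ge2^{L-h-1}.
$$

These vectors are orthogonal, and there are $2^h$ of them at level $h$. Hence $\|J\|_*\ge LN/2$.

*The error terms.* Consider a block of $W_k$, belonging to a level-$k$ interval of length $\ell$. Let $p$ be $g$ minus the affine function that agrees with $g$ on the gap. Then $|p|\le\ell/9$ on both children. The block has entries

$$
\pm\frac{p(t)-p(u)}{\ell\,\big(1-\beta(t)-\beta(u)\big)},
$$

where $\beta\in[0,1/18]$ is the distance to the nearer end of the interval, divided by $\ell$. The sign is constant on the block.

Expanding the denominator as a geometric series bounds the multiplier norm of the block by $(2/9)/(1-1/9)=1/4$. Applying (4) to each block gives $\|W_k\|_*\le N/4$.

Finally $\|\operatorname{diag}(Z)\|_*\le N$. So $\|Z\|_*\ge N(L/2-L/4-1)$, and (4) completes the proof. ∎

### 5.3 Completing the proofs

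**Proof of Theorem 2.** Choose disjoint finite sets with $\|M\|_{\rm m}>\gamma$. By continuity, and by adding points, we may take them positive and of equal size. Choose $D$ so large that $c\|M\|_{\rm m}>\gamma$.

Now $R$ and $\mu$ are fixed, while $\lambda$, $\tau$ and $1/n$ are at most $1/m_0$. For large $m_0$, Lemma 8 applies and its error terms are as small as we wish. Since $\frac1s\|f\|_{\mathcal H}^2=\tau\cdot\lambda\|f\|_{\mathcal H}^2$, the theorem follows. ∎

**Proof of Theorem 3.** Take $r(t)=1+t+\vartheta g(t)$ and the points of Lemma 9. On $[1,2]$ we have $2/5\le\phi\le1$, and by (6),

$$
M_r(t,u)=1-\phi(t)-\vartheta\,\phi(t)\,g^{[1]}(t,u).
$$

Hence $\|M\|_{\rm m}\ge\frac25\vartheta(L/4-1)-1\ge\vartheta L/10-2$.

Take $D=2N$. Then $c\ge1/2$, $\mu\le16N^2$ and $d\le3N^2$, so we may take $R=C\cdot18^L$.

Let $L$ be the largest integer with $18^{7L}\le m^{1/8}$. Since $\lambda$, $\tau$ and $1/n$ are at most $1/m$, Lemma 8 applies for large $m$, and its error terms are $O(m^{-1/8})$. The leading term is $c\|M\|_{\rm m}\ge\vartheta L/20-1$, and $L$ has order $\log m$. ∎

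**Proof of Corollary 4.** Theorem 1(b) shows that (3) implies (1). Theorem 2, with $n$ large enough that $\lambda\ge\nu$, shows that (1) implies (2).

Assume (2), and take $t_0$ as in (9). For $t\ge t_0$ we have $r^{[1]}=(1-M_r)/\phi(t)$, and $1/\phi(t)$ is bounded. So $r^{[1]}$ has finite multiplier norm on the region $t\ge t_0$. By symmetry, the same holds on the region $u\ge t_0$. The remaining square is covered by (9), which proves (3).

Since $M_r(0,u)=1$, we have $\Gamma(r)\ge1$. Suppose that $\Gamma(r)=1$, and take distinct positive $t,u,u'$. Apply (F1) on $\{0,t\}\times\{u,u'\}$. Equality in Cauchy–Schwarz forces $q(u)=p(0)=q(u')$. Thus $M_r(t,u)=M_r(t,u')$, and so $r^{[1]}(t,u)=r^{[1]}(t,u')$. Hence $r$ is affine. ∎

## 6 Examples

We use a classical sufficient condition:

$$
\|g\|_{\rm OL}\le C\big(\|g'\|_{L^2(0,\infty)}+\|g''\|_{L^2(0,\infty)}\big). \tag{13}
$$

To see it, extend $g'$ evenly and write $g'(t)=\int e^{i\omega t}a(\omega)\,d\omega$. Cauchy–Schwarz bounds $\|a\|_{L^1}$ by the right side of (13). Then use

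$$
g^{[1]}(t,u)=\int a(\omega)\int_0^1e^{i\omega\beta t}e^{i\omega(1-\beta)u}\,d\beta\,d\omega .
$$

**Gradient descent obeys the bound.** Run $k\ge4$ steps from zero on $\frac1{2n}\|\Psi w-y\|^2$, with step size $1/(k\lambda)\le1/b$. The filter is $r=t/(1-\zeta)$ with $\zeta(t)=(1-t/k)_+^k$. It satisfies $\max\{1,t\}\le r(t)\le1+t$.

On $[0,1]$, the function $1/r=\frac1k\sum_{j<k}(1-t/k)^j$ is at least $1/2$, and its first two derivatives are bounded by one. On $[1,\infty)$, $\zeta$ and its first two derivatives are bounded by $e^{-t/2}$. So (13) applies to $r(t)-t$, uniformly in $k$.

Theorem 1(b) therefore holds with an absolute constant whenever $\lambda\ge\nu$. The same argument covers gradient flow.

**Nesterov's flow has a threshold.** Consider the accelerated flow with damping $a/\text{time}$, where $a>0$, stopped at time $\lambda^{-1/2}$. Nesterov's method corresponds to $a=3$. The filter is $r=t/(1-\zeta_a)$, where $\zeta_a(z^2)$ is the Bessel function $z^{-(a-1)/2}J_{(a-1)/2}(z)$, normalized so that $\zeta_a(0)=1$ (Su et al., 2016).

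We claim that the bound holds exactly when $a\ge2$. By (6),

$$
M_r(t,u)=-r(u)\,\zeta_a^{[1]}(t,u)=-\frac{r(u)}{1+u}\Big[\zeta_a^{[1]}(t,u)+(t\zeta_a)^{[1]}(t,u)-\zeta_a(t)\Big].
$$

So $\Gamma(r)<\infty$ whenever $\zeta_a$ and $t\zeta_a$ are both operator Lipschitz.

For $a=2$ we have $\zeta_2(z^2)=(\sin z)/z$, and (13) applies to $\zeta_2$. Moreover,

$$
(t\zeta_2)^{[1]}(z^2,w^2)=\frac12\Big[\frac{\sin z-\sin w}{z-w}+\frac{\sin z+\sin w}{z+w}\Big]=\int_0^1\cos(\beta z)\cos\big((1-\beta)w\big)\,d\beta ,
$$

which has multiplier norm at most one.

For $a>2$, Sonine's integral (Watson, 1944, §12.11) writes $\zeta_a(t)$ as an average of $\zeta_2(\beta t)$ over $\beta\in[0,1]$. These dilations increase neither of the two operator Lipschitz norms.

For $a<2$, the Bessel asymptotics show that $r(t)\zeta_a'(t)$ oscillates with amplitude of order $t^{(2-a)/4}$. So $M_r$ is unbounded, and $\Gamma(r)=\infty$.

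**Flooring the eigenvalues violates the bound.** Operator Lipschitz functions are differentiable everywhere (Johnson and Williams, 1975). By Corollary 4, no filter with a corner satisfies the bound with any constant. This includes $r(t)=\max\{1,t\}$.

## 7 Conclusions

Among spectral filters, Wang's assumption-free bound holds exactly for the operator Lipschitz ones. The optimal constant is $\Gamma(r)^2$, and only ridge regression attains the minimum. Bounded Lipschitz perturbations of the ridge filter cost a squared logarithm in the worst case.

Like (1), these results compare predictions rather than risks. The lower bounds use feature maps built for the purpose. We have not determined whether a fixed map, such as Fourier features for the Gaussian kernel, attains them.

## References

- A. B. Aleksandrov and V. V. Peller. Estimates of operator moduli of continuity. *J. Funct. Anal.* 261, 2011.
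- A. B. Aleksandrov and V. V. Peller. Operator Lipschitz functions. *Russian Math. Surveys* 71, 2016.
- F. Bauer, S. Pereverzev, and L. Rosasco. On regularization algorithms in learning theory. *J. Complexity* 23, 2007.
- G. Bennett. Schur multipliers. *Duke Math. J.* 44, 1977.
- M. Birman and M. Solomyak. Double operator integrals in a Hilbert space. *Integral Equations Operator Theory* 47, 2003.
- L. Carratino, A. Rudi, and L. Rosasco. Learning with SGD and random features. *NeurIPS*, 2018.
- M. Caspers, S. Montgomery-Smith, D. Potapov, and F. Sukochev. The best constants for operator Lipschitz functions on Schatten classes. *J. Funct. Anal.* 267, 2014.
- C. Cortes, M. Mohri, and A. Talwalkar. On the impact of kernel approximation on learning accuracy. *AISTATS*, 2010.
- L. Defilippis, B. Loureiro, and T. Misiakiewicz. Dimension-free deterministic equivalents and scaling laws for random feature regression. arXiv:2405.15699, 2024.
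- A. Jacot, B. Şimşek, F. Spadaro, C. Hongler, and F. Gabriel. Implicit regularization of random feature models. arXiv:2002.08404, 2020.
- B. E. Johnson and J. P. Williams. The range of a normal derivation. *Pacific J. Math.* 58, 1975.
- S. Kwapień and A. Pełczyński. The main triangle projection in matrix spaces and its applications. *Studia Math.* 34, 1970.
- S. Lanthaler and N. H. Nelsen. Error bounds for learning with vector-valued random features. arXiv:2305.17170, 2023.
- M. Nguyen and N. Mücke. Random features for operator-valued kernels: bridging kernel methods and neural operators. arXiv:2603.00971, 2026.
- V. V. Peller. Hankel operators in the perturbation theory of unitary and self-adjoint operators. *Funct. Anal. Appl.* 19, 1985.
- G. Pisier. *Similarity Problems and Completely Bounded Maps*. Springer, 2001.
- A. Rahimi and B. Recht. Random features for large-scale kernel machines. *NIPS*, 2007.
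- A. Rudi and L. Rosasco. Generalization properties of learning with random features. *NIPS*, 2017.
- W. Su, S. Boyd, and E. Candès. A differential equation for modeling Nesterov's accelerated gradient method: theory and insights. *JMLR* 17, 2016.
- D. J. Sutherland and J. Schneider. On the error of random Fourier features. arXiv:1506.02785, 2015.
- S. Wang. Simple and almost assumption-free out-of-sample bound for random feature mapping. arXiv:1909.11207, 2019.
- G. N. Watson. *A Treatise on the Theory of Bessel Functions*. Cambridge University Press, 1944.
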